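# Recency, Finite Memory, and the Value of a Calendar

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fudenberg and Levine show that a memory of $M$ observations, overwritten at random, approximates exponentially weighted beliefs. Its worst-case mean square error is at most $2/M$. We find how much better any randomized procedure with the same number of states can do. The answer depends on the turnover $\kappa$, the expected number of observations overwritten each period. If $\kappa$ is below an absolute constant, no procedure gains more than an absolute constant factor, however many outcomes there are. If $\kappa$ and the outcome set $Y$ are fixed and $M$ grows, the best time-invariant procedure has error of order $1/(M(1+\kappa)^{|Y|})$. In the same limit, procedures that may consult the date face a sharp threshold: the best error is of order $1/M$ if $\kappa<1$, and of order $M^{-3/2}$ if $\kappa\ge1$.

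*Keywords:* Learning, Recency, Bounded Memory, Finite Automata, Lower Bounds

## 1. Introduction

An agent who discounts old observations geometrically has beliefs that are easy to update but take infinitely many values. Fudenberg and Levine (2014) propose a finite substitute, in which the agent stores $M$ observations and lets the current outcome overwrite a random selection of them. Their first theorem says that this sample approximates the discounted beliefs, uniformly over dates and outcome sequences, and they use it to build consistent learning procedures that converge to strict Nash equilibrium. The sample memory looks wasteful. Its states form a grid of mesh $1/M$, yet its typical error is of order $1/\sqrt M$.

We ask whether the same number of states could be put to better use. The answer turns on the *turnover* $\kappa$ of the sample memory. When turnover is slow, the waste is unavoidable: no procedure reduces the mean square error by more than an absolute constant factor (Theorem 1). Keeping a discounted belief up to date then takes roughly the square of the number of states needed to describe it.

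Our other results fix $\kappa$ and the outcome set $Y$ and let $M$ grow. The best stationary procedure improves on the sample memory by a factor of order $(1+\kappa)^{|Y|}$, which it achieves by approximating beliefs with rational vectors (Theorem 2). Knowing the date does not change the order $1/M$ when $\kappa<1$. When $\kappa\ge1$, an agent who forgets in scheduled batches attains $M^{-3/2}$, and this order is the best possible (Theorem 3). The simplest procedure of Fudenberg and Levine, which replaces one observation each period, lies exactly at the threshold.

The closest earlier lower bound is that of Leighton and Rivest (1986). They show that a stationary $N$-state estimator of the bias of an i.i.d. coin has worst-case mean square error of order at least $1/N$, which matches the sampling machine of Samaniego (1973). This yields our Theorem 1 for stationary procedures with two outcomes. It does not cover large turnover, where the discounted belief is itself a noisy estimate of the bias. Nor does it cover procedures that know the date, which can be far more powerful with i.i.d. data (Cover (1969)).

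Rounded exponential averages appear as finite-state predictors in Meron and Feder (2004), and Wu, Wang and Deng (2026) count states for mean estimation with a public clock. Storage bounds are given by Cohen and Strauss (2006) for decaying sums, by Braverman, Garg and Woodruff (2020) for sums of coin flips, and by Feng and Meng (2026) for sliding windows. Our accounting of lost variance across time scales is in the spirit of Braverman, Garg and Woodruff. However, bounds that determine the number of bits up to a constant factor cannot separate $1/M$ from $M^{-3/2}$. Locating the threshold requires the number of *states* up to a factor arbitrarily close to one.

## 2. The Model

In each period $t=1,2,\dots$ the agent sees an outcome $y_t\in Y=\{0,1,\dots,d\}$, where $d\ge1$. We describe a belief by the probabilities of outcomes $1,\dots,d$, so beliefs lie in $\Delta=\{x\in\mathbb R^d_+:\sum_a x_a\le1\}$. Let $f_t\in\Delta$ be the belief that is certain of $y_t$. Given $0<\mu<1$, the *recursively weighted belief* is
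$$\phi_t=(1-\mu)\phi_{t-1}+\mu f_t .$$
Let $\Delta_M$ be the set of frequency vectors of samples of size $M$. It has $N_M=\binom{M+d}{d}$ elements. Following Fudenberg and Levine we take the prior $\phi_0$ in $\Delta_M$, and our bounds are uniform in this choice.

We write $|\cdot|$ for the Euclidean norm. For a random vector, $\|X\|^2=E|X|^2$ and $\operatorname{Var}X=\|X-EX\|^2$. Shannon entropy is $H$ and differential entropy is $h$.

A *word* is a finite string of outcomes. Nature has two ways to bring beliefs near a given $x\in\Delta$, using a word whose length does not depend on $x$.

- She can *sample*. Drawing outcomes i.i.d. from $x$ for long enough gives $\|\phi_t-x\|^2\le\mu$, since the variance is at most $\mu/(2-\mu)$ and the bias vanishes.
- If $\mu\le1/(d+1)$ she can *steer*. The most likely outcome under $x$ has probability at least $\mu$, so $x=(1-\mu)x'+\mu f$ for a vertex $f$ and some $x'\in\Delta$. Iterating gives a word that makes $|\phi_t-x|$ as small as she likes.

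## 3. Notions of Limited Memory

### 3.1. Procedures

A *procedure* with $N$ states consists of a possibly random initial state, transition probabilities $P_t(s'|s,y)$, and reports $\beta_t(s)\in\mathbb R^d$. It is *stationary* if $P_t$ and $\beta_t$ do not depend on $t$. Otherwise we say that it uses a *calendar*. If $x_t$ is the report in period $t$, the *risk* is
$$R=\sup_t\ \sup_{y_1,\dots,y_t}E|x_t-\phi_t|^2 .$$
Let $R^c(M,\mu)$ be the infimum of the risk over all procedures with at most $N_M$ states, and let $R^s(M,\mu)\ge R^c(M,\mu)$ be the infimum over the stationary ones.

Call a procedure *unbiased* if the conditional mean of $x_t$ given the past is $(1-\mu)x_{t-1}+\mu f_t$. If $\nu_t$ is the expected conditional variance, then
$$E|x_t-\phi_t|^2=(1-\mu)^2E|x_{t-1}-\phi_{t-1}|^2+\nu_t. \tag{3.1}$$
In particular $R\le\sup\nu_t/\mu$ when $x_0=\phi_0$.

### 3.2. Sample Memory

The $k,p,M$ procedure of Fudenberg and Levine picks $k$ of its $M$ stored observations at random and overwrites each independently with probability $p$. It reports the sample frequencies. Its *turnover* is $\kappa=pk$, and it is unbiased for $\mu=\kappa/M$.

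Its risk is at most $2/M$. To see this, note that the indicators of being overwritten are exchangeable, with variance $\mu(1-\mu)$ and covariance in $[-\mu^2,0]$. Their covariance matrix therefore has eigenvalues at most $\mu$. Overwriting one observation moves the report by at most $\sqrt2/M$, so $\nu_t\le2\mu/M$.

On vectors orthogonal to the constants the eigenvalue is at least $\mu(1-\mu)$. The conditional variance is thus at least $\mu(1-\mu)x^1(1-x^1)/M$, where $x^1$ is the current frequency of outcome 1. If outcomes 0 and 1 alternate, (3.1) gives $R\ge(1/8-o(1))/M$ as $M\to\infty$ with $\kappa$ fixed. So raising turnover does not help the sample memory by more than a constant factor.

### 3.3. Rounding

Any $x\in\Delta$ can be rounded to $\Delta_M$ without bias. Lay intervals of lengths $Mx_1,\dots,Mx_d$ end to end, and count the points of a uniformly shifted copy of $\mathbb Z$ in each. Every count is the floor or ceiling of its mean, so the variance of the frequency vector is at most $d/(4M^2)$.

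Rounding after each update gives risk at most $d/(4\mu M^2)=d/(4\kappa M)$. For fixed $Y$ and fixed $\mu\le1/(d+1)$, the order $M^{-2}$ is optimal, because nature can steer anywhere and the reports must cover $\Delta$. The substantive case is that of little recency, where $\mu$ falls as $M$ grows.

## 4. Errors That Cannot Be Undone

Information that a procedure discards is never recovered, so its errors add up. We first make this precise when the inputs are Gaussian. The inputs come at many scales, which prevents the procedure from saving states by placing them in clusters.

Take a tree whose root has level $J\ge0$, in which each node of level $j\ge1$ has six children of level $j-1$. There are $T=6^J$ leaves and $T6^{-j}$ nodes of level $j$. Number the nodes $i=1,\dots,n$ in depth-first order, with parents before children, and note that $n\le2T$. Throughout, $j$ denotes the level of node $i$.

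Fix $\sigma>0$. Let $\theta$ be uniform on a convex body in $\mathbb R^d$, and let $G_i\sim N(0,9^j\sigma^2I)$. Let $s_0,\dots,s_n$ be finite-valued states. Assume that $G_i$ is independent of $\theta$ and of all earlier inputs and states. Assume also that, given all of these and $G_i$, the law of $s_i$ depends only on $(s_{i-1},G_i)$. Define
$$Z_i=\theta+G_1+\dots+G_i,\qquad X_i=E[Z_i|s_i],\qquad V=\|Z_n-X_n\|^2,$$
and let $e_0=\theta-X_0$ and $e_i=X_{i-1}+G_i-X_i$.

**Lemma 1.** *We have*
$$\frac1T\sum_{\text{leaves }i}\big[H(s_i)+h(e_i)\big]\ \ge\ h(\theta)-\frac{9V}{T\sigma^2}. \tag{4.1}$$
*Consequently, if $V\le KdT\sigma^2$, then for some $i$*
$$H(s_i)\ge h(\theta)-d\log\sigma-d\big(9K+\tfrac12\log(2\pi eK)\big). \tag{4.2}$$

*Proof.* The assumptions give $E[Z_i|s_{i-1},G_i,s_i]=X_{i-1}+G_i$. Hence $E[e_i|s_i]=0$, and $e_i$ is orthogonal to $Z_{i-1}-X_{i-1}$. Since $Z_i-X_i=(Z_{i-1}-X_{i-1})+e_i$,
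$$V=\sum_{i=0}^n\|e_i\|^2. \tag{4.3}$$

Let $W$ be an independent standard Gaussian vector. Put $\sigma_j^2=\sigma^2(1+9+\dots+9^j)$ and $h_j(X)=h(X+\sigma_jW)$. We claim that
$$h_j(X_i+e_i)\le h_j(X_i)+\|e_i\|^2/(2\sigma_j^2) \tag{4.4}$$
for all $i$ and $j$. If $\psi$ is the density of the Gaussian mixture $X_i+\sigma_jW$, then $\log\psi(x)+|x|^2/(2\sigma_j^2)$ is convex. Therefore
$$-\log\psi(x+e)\le-\log\psi(x)-e\cdot\nabla\log\psi(x)+|e|^2/(2\sigma_j^2).$$
Set $x=X_i+\sigma_jW$ and $e=e_i$, and take expectations. The linear term vanishes, and the left side is at least $h_j(X_i+e_i)$ by Gibbs' inequality. This proves (4.4).

Now follow a path from the root to a leaf. At the start,
$$h(\theta)\le h_J(\theta)\le h_J(X_0)+\|e_0\|^2/(2\sigma_J^2).$$
If $i$ has level $j\ge1$ and $i'$ is a child of $i$, then
$$h_j(X_{i-1})=h_{j-1}(X_{i-1}+G_i)\le h_{j-1}(X_{i'-1})+\frac1{2\sigma_{j-1}^2}\sum_{i\le r<i'}\|e_r\|^2 .$$
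Here we alternate (4.4) with the fact that adding the independent vector $G_r$ cannot lower entropy. Every $r$ in the sum belongs to the subtree of $i$. Finally, at a leaf,
$$h_0(X_{i-1})=h(X_i+e_i)\le H(s_i)+h(e_i).$$

Choose the leaf uniformly. Its ancestor of level $j$ is uniform over $T6^{-j}$ nodes with disjoint subtrees. By (4.3), the expected loss along the path is at most
$$\frac{\|e_0\|^2}{2\cdot9^J\sigma^2}+\sum_{j\ge1}\frac{6^j(V-\|e_0\|^2)}{2\cdot9^{j-1}T\sigma^2}\le\frac{9V}{T\sigma^2}.$$
This is (4.1). For (4.2), use $h(e_i)\le\frac d2\log(2\pi e\|e_i\|^2/d)$, Jensen's inequality and (4.3). □

To apply the lemma, nature encodes the inputs as words. Fix $\gamma\in\Delta$ and measure beliefs by $z=(\phi-\gamma)/\mu$. Nature plays an opening word of fixed length that depends on $\theta$. For each $i$ she then plays a word of length $L_i$ that depends on $G_i$. She may use independent randomizations for the different words. We always arrange that $\mu\sum_iL_i\le1/2$.

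Let $s_i$ and $z_i$ be the state and the belief after word $i$, with the opening word numbered 0. Lemma 1 applies if the lengths are deterministic or the procedure is stationary. We have $z_i=A_iz_{i-1}+\xi_i$, where
$$A_i=(1-\mu)^{L_i},\qquad \xi_i=\sum_{t=1}^{L_i}(1-\mu)^{L_i-t}(f_t-\gamma),$$
and $t$ runs over the periods of word $i$. Put $D_i=\prod_{r\le i}EA_r\in[1/2,1]$. Then
$$\frac{z_n}{D_n}-Z_n=(z_0-\theta)+\sum_i\Big(\frac{\xi_i}{D_i}-G_i\Big)+\sum_i\frac{(A_i-EA_i)z_{i-1}}{D_i}.$$
The first sum has independent terms, and the second is a martingale. The words are independent of the procedure's own randomization, so the final report estimates $z_n$ with mean square error at most $R/\mu^2$. Dividing this estimate by $D_n$ and subtracting the mean of the first sum gives an estimate of $Z_n$ based on $s_n$. Thus
$$V\le16\Big(\frac R{\mu^2}+\|z_0-\theta\|^2+\sum_i\operatorname{Var}\Big(\frac{\xi_i}{D_i}-G_i\Big)+\sum_i\operatorname{Var}(A_i)\|z_{i-1}\|^2\Big). \tag{4.5}$$
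The last sum vanishes when the lengths are deterministic. When nature opens by steering, we take $|z_0-\theta|\le1$.

We will sometimes clip each coordinate of $G_i$ to $[-a4^j,a4^j]$, and we call the result $\bar G_i$. Since $(|g|-b)_+^2\le g^4/b^2$,
$$\sum_i\|G_i-\bar G_i\|^2\le\frac{3dT\sigma^4}{a^2}\sum_{j\ge0}\Big(\frac{81}{96}\Big)^j\le\frac{20\,dT\sigma^4}{a^2}. \tag{4.6}$$

## 5. Optimality of Sample Memory with Slow Turnover

In a game, an outcome is a profile of opponents' actions, so $Y$ may be very large. Our first result is uniform in its size. In this section $c$ and $C$ denote positive absolute constants whose values may change from line to line.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold for every $Y$.*

*(a) If $\epsilon\ge\mu$, every procedure with risk at most $\epsilon$ has at least $(c/(d\epsilon))^d$ states.*

*(b) If $\mu M\le c$, then $c/M\le R^c(M,\mu)\le R^s(M,\mu)\le2/M$.*

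*Proof.* (a) We may assume $\epsilon\le1/(6d)$. Let $T$ be the largest power of 6 with $6dT\epsilon\le1$. Set
$$\ell=\lfloor1/(6\mu T)\rfloor\ge1/(12\mu T),\qquad\sigma=\ell/d,\qquad L_i=4^j\ell .$$
The total length is at most $3T\ell\le1/(2\mu)$. Let $\gamma$ be the center of the cube $[0,1/d]^d\subset\Delta$, and let $\gamma+\mu\theta$ be uniform on this cube. Nature opens by sampling from $\gamma+\mu\theta$, so $\|z_0-\theta\|^2\le1/\mu$.

Clip with $a=\sigma/2$, and let $b_i=\sum_{t=0}^{L_i-1}(1-\mu)^t\ge L_iD_i$. Word $i$ is drawn i.i.d. from $\gamma+D_i\bar G_i/b_i$, which lies in the cube. Given $G_i$, the vector $\xi_i/D_i$ has mean $\bar G_i$ and variance at most $4L_i$. Both $R/\mu^2$ and $1/\mu$ are at most $\epsilon/\mu^2\le24\,dT\sigma^2$. So (4.5) and (4.6) give $V\le CdT\sigma^2$. By (4.2), the number of states satisfies
$$\log N\ge d\log\frac1{d\mu\sigma}-Cd\ge d\log T-Cd .$$
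Since $T>1/(36d\epsilon)$, this proves (a).

(b) The sample memory gives the upper bound. For the lower bound, suppose that $R$ and $\mu$ are both at most $\epsilon=c'/M$, where $c'$ is a small absolute constant. If $M\ge d/1400$, then $N_M\le(1401eM/d)^d$, which contradicts (a).

If $M<d/1400$, consider the subsets of $\{1,\dots,d\}$ of size $4M$. A given one shares $2M$ or more elements with a fraction at most $2^{4M}(4M/d)^{2M}$ of them. Greedy selection therefore yields at least
$$\big(d/(16M)\big)^{2M}>(2ed/M)^M\ge N_M$$
subsets whose uniform distributions are at least $1/\sqrt{4M}$ apart. Nature can sample from any of these distributions, so at one late date each is within $2\sqrt\epsilon$ of some report. For $c'<1/64$ these reports are distinct, a contradiction. □

## 6. Stationary Procedures

From now on $Y$ is fixed, and $c$ and $C$ may depend on $d$ but on nothing else. The symbols $O$ and $o$ refer to $M\to\infty$ with $\mu=\kappa/M$, and may depend on $\kappa$ and other fixed parameters.

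**Theorem 2.** *For each $Y$ there are $c,C>0$ such that for every $\kappa>0$ and all sufficiently large $M$, depending on $Y$ and $\kappa$,*
$$\frac{c}{M(1+\kappa)^{|Y|}}\le R^s(M,\kappa/M)\le\frac{C}{M(1+\kappa)^{|Y|}} .$$

The bound for ordinary rounding gains only a factor of order $\kappa$. The larger gain has an arithmetic source. While beliefs stay near $\gamma$, a word of length $L$ with count vector $v$ moves $z$ by about $v-L\gamma$, and the procedure need only represent moves of this form. Say that $\gamma$ is *$(q,\rho)$-good* if every point of $\mathbb R^d$ is within $\rho$ of
$$\{v-L\gamma:\ v\in\mathbb Z^d,\ L=0,\dots,q\}.$$
By translation, any $q+1$ consecutive values of $L$ then serve equally well.

We use two lemmas, both proved in the Appendix. In the second, $\Delta'=[\frac1{4d},\frac1{2d}]^d$.

**Lemma 2.** *For integers $q\ge d+1$ and $\rho>0$, the set of $\gamma\in[0,1]^d$ that are not $(q,\rho)$-good has volume at most $C/(q\rho^d)$.*

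**Lemma 3.** *Fix $\sigma>0$ and an integer $\ell\ge4d^{3/2}$, and let $\gamma\in\Delta'$. Suppose that $v_i\in\mathbb Z^d$ and integers $L_i\in[4^j\ell,2\cdot4^j\ell]$ are functions of $G_i$, that $\mu\sum_iL_i\le1/2$, and that $g_i=v_i-L_i\gamma$ is within $\sqrt d\,\sigma$ of $D_{i-1}G_i$. Then nature can draw word $i$, of length $L_i$, using only $(v_i,L_i)$, so that the vectors $r_i=\xi_i/D_i-g_i/D_{i-1}$ satisfy*
$$\sum_i\|r_i\|^2\le CT\sigma^4/\ell^2+o(T)$$
*as $T\to\infty$, uniformly in $\gamma$.*

*Proof of Theorem 2.* **Lower bound.** By Theorem 1 we may assume that $\kappa$ exceeds an absolute constant. Let $\sigma=c_1/(1+\kappa)$, where $c_1\le1$ will be chosen last. Let $\ell=\lceil C_1\sigma^{-d}\rceil$, where $C_1\ge4d^{3/2}$ depends only on $d$ and is large enough that half of $\Delta'$ is $(\ell,\sigma)$-good. Let $T$ be the largest power of 6 with $12T\ell\mu\le1$, and put $\rho=\mu\sigma T$.

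Suppose that a stationary procedure with $N\le N_M$ states has $R\le\mu^2T\sigma^2$. The integral of $\sum_se^{-|\beta(s)-\gamma|/\rho}$ over $\gamma\in\mathbb R^d$ is at most $CN\rho^d$. So there is a good $\gamma\in\Delta'$ with
$$\sum_se^{-|\beta(s)-\gamma|/\rho}\le CN\rho^d. \tag{6.1}$$

Let $\theta$ be uniform on $[0,\sigma T]^d$. Since $\rho\le1/(2d)$, nature can steer to $\gamma+\mu\theta$. Because $\gamma$ is good, she can choose $v_i$ and $L_i\in[4^j\ell,4^j\ell+\ell]$ with $|g_i-D_{i-1}G_i|\le\sigma$. She uses the words of Lemma 3, whose total length is at most $6T\ell$.

For large $M$ we then have $\sum_i\|r_i\|^2\le CT\sigma^2$, so the first sum in (4.5) is at most $CT\sigma^2$. Also $\|g_i\|\le C3^j\sigma$, so by the Cauchy–Schwarz inequality,
$$\max_i\|z_i\|\le\|z_0\|+\sum_i\big(\|g_i\|+\|r_i\|\big)\le C\sigma T. \tag{6.2}$$
Since $\operatorname{Var}A_i\le(\mu\ell)^2\le T^{-2}$, the last sum in (4.5) is at most $CT\sigma^2$ as well. Thus $V\le CT\sigma^2$, and (4.2) gives an $i$ with
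$$H(s_i)\ge d\log T-C.$$

On the other hand, (6.2) gives $E|\beta(s_i)-\gamma|\le\sqrt R+\mu\|z_i\|\le C\rho$. By Gibbs' inequality and (6.1),
$$H(s_i)\le\log\sum_se^{-|\beta(s)-\gamma|/\rho}+\frac{E|\beta(s_i)-\gamma|}{\rho}\le\log(N\rho^d)+C .$$
Together these imply $N(\mu\sigma)^d\ge c$, where $c$ does not depend on $c_1$. But $N\le(2M)^d$, so $N(\mu\sigma)^d\le(2c_1)^d$. For small $c_1$ this is a contradiction. Hence
$$R>\mu^2T\sigma^2\ge c\mu\sigma^{d+2}\ge\frac{c}{M(1+\kappa)^{d+1}}.$$

**Upper bound.** The sample memory suffices for $\kappa\le C$. For larger $\kappa$ it is enough to construct, for each fixed integer $K\ge d+1$ and all small $\mu$, a stationary procedure with at most $C(K/\mu)^d$ states and risk at most $36\mu K^{-d-2}+O(\mu^2)$. Since $N_M\ge(\kappa/\mu)^d/d!$, we can then take $K=\lfloor c\kappa\rfloor$.

We first attach a lattice to each small region. Put $q_m=4^mK^d$ and $\rho_m=2^m/K$ for $m\ge0$, so that $\rho_m^2/q_m=K^{-d-2}$. Let $(q(\gamma),\rho(\gamma))$ be the first of these pairs for which $\gamma$ is good. Every $\gamma$ is good once $\rho_m\ge\sqrt d/2$, so $\rho(\gamma)\le\sqrt d$. Goodness is unchanged by integer translations of $\gamma$, so Lemma 2 gives
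$$\int_{[-1,2]^d}q(\gamma)\,d\gamma\le CK^d+C\sum_{m\ge0}\frac{q_{m+1}}{q_m\rho_m^d}\le CK^d. \tag{6.3}$$

Partition $[-1,2]^d$ into cubes of side $b=1/(2dK^{d+2})$. In each cube $Q$, pick a point $\gamma$ at which $q(\gamma)$ is at most its average over $Q$, and write $q,\rho$ for its pair. Approximating the point $q\gamma$ by some $v-L\gamma$ yields a rational vector $\gamma'=v/(q+L)$ with $|\gamma'-\gamma|\le\rho/q$. The lattice
$$\Lambda_Q=\mathbb Z^d+\mathbb Z\gamma'$$
consists of at most $2q$ cosets of $\mathbb Z^d$, and it comes within $2\rho$ of every point.

Let $3Q$ be the concentric cube of side $3b$. For $x\in3Q$ we have $|x-\gamma|\le2\sqrt d\,b\le\rho/q$, so $w=\gamma'+q(x-\gamma')$ is within $2\rho$ of $\gamma'$. The point $w$ lies in the convex hull of the lattice points within $4\rho$ of it. Otherwise some unit vector $u$ would have $u\cdot(\lambda-w)<0$ for all those points $\lambda$, and a lattice point within $2\rho$ of $w+2\rho u$ would contradict this.

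Let $\Gamma$ equal $\gamma'$ with probability $1-1/q$. Otherwise let it be one of those lattice points, drawn with mean $w$. Then
$$\Gamma\in\Lambda_Q,\qquad E\Gamma=x,\qquad|\Gamma|\le C,\qquad\operatorname{Var}\Gamma\le36\rho^2/q=36K^{-d-2}.$$

The states of the procedure are the pairs $(Q,x)$ with $x\in3Q\cap\mu\Lambda_Q$, and the report is $x$. For $\mu\le b/2$ each cube has at most $2q(4b/\mu)^d$ states, so by (6.3) there are at most $C(K/\mu)^d$ in all.

On seeing $f_t$, the procedure forms $x'=x+\mu(f_t-\Gamma)\in\mu\Lambda_Q$. If $x'\in3Q$, the new state is $(Q,x')$. Otherwise it *relocates*, as follows:

1. If $x'\notin[-1,2]^d$, replace $x'$ by 0.
2. Select a cube of the partition that contains $x'$.
3. Round each coordinate of $x'$, without bias, to an adjacent multiple of $\mu$.

The result is a state, because every $\Lambda_Q$ contains $\mathbb Z^d$. The procedure starts by relocating from $\phi_0$.

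Step 1 can only reduce the distance to $\phi_t$, and step 3 adds variance at most $d\mu^2$. Each period the report moves by at most $C\mu$ until the next relocation, so relocations are at least $cb/\mu$ periods apart. Iterating (3.1), now as an inequality, gives $R\le36\mu K^{-d-2}+C\mu^2/b$. □

## 7. The Value of a Calendar

In the last lower bound, nature exploited the agent's ignorance of how much time had passed. A calendar removes this possibility. It changes the order of the risk exactly when there are enough states to count $1/\mu$ observations without error.

**Theorem 3.** *Fix $Y$ and $\kappa>0$. As $M\to\infty$,*
$$R^c(M,\kappa/M)=\begin{cases}\Theta(M^{-1})&\text{if }\kappa<1,\\ \Theta(M^{-3/2})&\text{if }\kappa\ge1,\end{cases}$$
*where the implied constants depend on $Y$ and $\kappa$.*

*Proof.* **The case $\kappa<1$.** The sample memory gives the upper bound. For the lower bound, fix a large integer $\sigma$. Set $\ell=\sigma^3$ and $L_i=4^j\ell$, and let $T$ be the largest power of 6 with $3T\ell\mu\le1/\sigma$. Then $D_i\ge1-1/\sigma$. Suppose that a procedure with at most $N_M$ states has $R\le\mu^2T/\sigma$.

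Fix $\gamma\in\Delta'$. Let $\gamma+\mu\theta$ be uniform on all of $\Delta$, and let nature steer to it. Let $v_i$ be the integer vector nearest to $D_{i-1}G_i+L_i\gamma$, so that
$$u_i=D_{i-1}G_i-g_i\in[-\tfrac12,\tfrac12]^d .$$
Nature uses the words of Lemma 3. For large $M$ we have $\sum_i\|r_i\|^2\le CT/\sigma^2$, and (4.5) gives $V\le CT$.

We now show that the errors $e_i$ consist almost entirely of the rounding errors $u_i$. Let $\hat u_i=E[u_i|v_i]$. The coordinates of $D_{i-1}G_i+L_i\gamma$ are independent, and each has a unimodal density $\psi$ bounded by $1/\sigma$. For each coordinate,
$$\sum_{m\in\mathbb Z}\Big|\int_{-1/2}^{1/2}u\,\psi(m+u)\,du\Big|$$
is at most the total variation of $\psi$, which is at most $2/\sigma$. Since the coordinates of $\hat u_i$ are bounded by $1/2$, it follows that $\|\hat u_i\|^2\le d/\sigma$.

Put $\hat G_i=E[G_i|v_i]=(g_i+\hat u_i)/D_{i-1}$. The states depend on the $G_i$ only through the $v_i$, so replacing every $G_i$ by $\hat G_i$ in $Z_i$ leaves $X_i$ unchanged. The derivations of (4.3) and (4.5) apply to these new increments. Since $\xi_i/D_i-\hat G_i=r_i-\hat u_i/D_{i-1}$, the vectors $\hat e_i=X_{i-1}+\hat G_i-X_i$ satisfy
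$$\sum_i\|\hat e_i\|^2\le C\Big(\frac R{\mu^2}+1+\sum_i\big(\|r_i\|^2+\|\hat u_i\|^2\big)\Big)\le\frac{CT}\sigma .$$

Now $e_i=\hat e_i+(u_i-\hat u_i)/D_{i-1}$, and $u_i/D_{i-1}$ lies in the centered cube $Q$ of side $\sigma/(\sigma-1)$. Hence $\sum_iE\operatorname{dist}(e_i,Q)^2\le CT/\sigma$. Gibbs' inequality, with the density proportional to $\exp(-\sqrt\sigma\operatorname{dist}(x,Q)^2)$, gives
$$h(e_i)\le d\log\Big(\frac\sigma{\sigma-1}+\sqrt\pi\,\sigma^{-1/4}\Big)+\sqrt\sigma\,E\operatorname{dist}(e_i,Q)^2 .$$
The average of $h(e_i)$ over the leaves is therefore at most $C\sigma^{-1/4}$. By (4.1),
$$\log N_M\ge\log\frac1{d!\,\mu^d}-C\sigma^{-1/4}.$$
Since $N_M=(1+o(1))M^d/d!$, this says that $d\log\kappa\ge-C\sigma^{-1/4}-o(1)$. As $\kappa<1$, we can fix $\sigma$ so large that this fails for all large $M$. Thus $R>\mu^2T/\sigma\ge\mu/(18\sigma^5)$.

**The case $\kappa\ge1$: upper bound.** Let $m=\lfloor1/\mu\rfloor\le M$ and $B=\lceil\mu^{-1/2}\rceil$. The agent keeps an unordered sample and reports its frequencies, starting from an unbiased rounding of $\phi_0$ to $\Delta_m$. She repeats a cycle of $B$ periods.

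1. At the start of the cycle, she shrinks the sample to size $m-B$ by rounding its frequencies to $\Delta_{m-B}$.
2. In each period she adds one item. If the new size is $m'$, the item is the current outcome with probability $\mu m'\le1$. Otherwise it is a copy of a uniformly chosen stored item.

The date determines the sample size, so $N_M$ states suffice. The procedure is unbiased, since step 2 takes the report $x$ to a report with mean
$$\frac{(m'-1)x+\mu m'f_t+(1-\mu m')x}{m'}=(1-\mu)x+\mu f_t .$$

For small $\mu$, all sample sizes are at least $1/(2\mu)$. Step 1 then adds variance at most $d\mu^2$, once every $B$ periods. In step 2 a copy is used with probability at most $\mu B$, so the variance is at most $8\mu^3B$. By (3.1),
$$R\le C\big(\mu/B+\mu^2B\big)=O(M^{-3/2}).$$

**The case $\kappa\ge1$: lower bound.** Nature now encodes the inputs in the *order* of the outcomes. Take $\gamma=0$, let $\mu\theta$ be uniform on $\Delta$, and let her steer to it. Set
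$$\sigma=c_1/\kappa,\qquad B=\lceil2\mu^{-1/2}\rceil,\qquad\ell=2dB,\qquad L_i=4^j\ell,$$
where $c_1\le1$. Let $T$ be the largest power of 6 with $6T\ell\mu\le1$, so that $T\ge c\mu^{-1/2}$.

Word $i$ consists of $d$ segments. Segment $a$ contains $4^jB$ copies of outcome $a$ and equally many of outcome 0. Its order affects only coordinate $a$ of $\xi_i$. Moving all the $a$'s from the front of the segment to the back takes $(4^jB)^2$ adjacent swaps, each of which raises that coordinate by between $\mu/2$ and $\mu$. The total increase is at least $2\cdot16^j$. Hence there is a fixed vector $w_i$ such that every point of $w_i+[-4^j,4^j]^d$ is within $\sqrt d\,\mu$ of a possible value of $\xi_i$.

Clip each coordinate of $G_i$ to $[-4^j,4^j]$, and choose $\xi_i$ within $\sqrt d\,\mu$ of $w_i+D_i\bar G_i$. If $R\le\mu^2T\sigma^2$, then (4.5) and (4.6) give $V\le CT\sigma^2$ for large $M$. By (4.2), $N_M(\mu\sigma)^d\ge c$, where $c$ does not depend on $c_1$. The left side is at most $(2c_1)^d$, a contradiction for small $c_1$. Thus
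$$R>\mu^2T\sigma^2\ge c\,\kappa^{-1/2}M^{-3/2}.\qquad\square$$

## 8. Conclusion

A randomly overwritten sample is, up to an absolute constant, the most accurate finite representation of discounted beliefs when its turnover is slow. For fixed turnover and a fixed outcome set, its rate $1/M$ remains the best among stationary procedures, although the constant can be reduced by a factor of order $(1+\kappa)^{|Y|}$. A better rate requires both a calendar and a turnover of at least one, and forgetting in batches then attains the best rate.

These bounds concern the accuracy of beliefs. We do not claim that universal consistency in a particular decision problem requires as many states. We also leave open the exact constants, and the optimal rate when turnover grows with $M$ while $\mu$ still tends to zero.

## Appendix

*Proof of Lemma 2.* This is a standard transference argument. We use the theorem of Banaszczyk (1993) that, for a full-rank lattice in $\mathbb R^{d+1}$, the covering radius times the length of the shortest nonzero dual vector is at most $(d+1)/2$. Consider the lattice and its dual
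$$\Big\{\Big(\frac{v-L\gamma}\rho,\frac{2L}q\Big):v\in\mathbb Z^d,\ L\in\mathbb Z\Big\},\qquad\Big\{\Big(\rho k,\frac q2(k\cdot\gamma-m)\Big):k\in\mathbb Z^d,\ m\in\mathbb Z\Big\}.$$
If the covering radius is at most 1, approximating the points $(x/\rho,1)$ shows that $\gamma$ is good.

Otherwise there is a nonzero dual vector shorter than $(d+1)/2$. Since $q\ge d+1$, it has $k\ne0$. Moreover $|k|<(d+1)/(2\rho)$, and $k\cdot\gamma$ is within $(d+1)/q$ of an integer. There are at most $C\rho^{-d}$ such $k$. For each of them $k\cdot\gamma$ is uniform modulo 1, so the last condition holds on a set of volume at most $2(d+1)/q$. □

*Proof of Lemma 3.* Put $a_j=4^j\ell/(4d)\ge\sqrt d$. If $|g_i|\le a_j$, then $v_i/L_i$ is within $1/(4d)$ of $\gamma$ and so lies in $\Delta$. In this case nature uses the counts $v_i$. Otherwise she uses the counts $\lfloor L_i\gamma\rfloor$. She fills the remaining places with outcome 0 and orders the word uniformly at random.

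Let $S_t$ be the sum of $f-\gamma$ over the first $t$ periods of the word, and let $S=S_{L_i}$. In the first case $S=g_i$, and in the second $|S|\le\sqrt d<|g_i|$. In both cases,
$$|S|\le|g_i|\qquad\text{and}\qquad|S-g_i|\le2|g_i|^2/a_j.$$
Since $E|g_i|^4\le C81^j\sigma^4$,
$$\|S-g_i\|^2\le C(81/16)^j\sigma^4/\ell^2 .$$

Given the length and the counts, $S_t$ has mean $(t/L_i)S$ and variance at most $L_i$. Summation by parts gives
$$\xi_i=S-\mu\sum_{t<L_i}(1-\mu)^{L_i-1-t}S_t ,$$
so $\|\xi_i-S\|=O(\mu4^j(3^j+2^j))=O(\mu12^j)$. Likewise $\|(1-EA_i)g_i\|=O(\mu12^j)$. Finally,
$$D_ir_i=(\xi_i-S)+(S-g_i)+(1-EA_i)g_i .$$
Summing over the $6^{J-j}$ nodes of each level $j$, we obtain
$$\sum_i\|r_i\|^2\le CT\sigma^4/\ell^2+O(\mu^2144^J).$$
Because $\mu\le1/T=6^{-J}$, the last term is $O(4^J)=o(T)$. □
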